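# Sharp iteration counts for a banded preconditioner of the all-at-once system from subdiffusion equations with graded time steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graded $L1$ scheme for a subdiffusion equation of order $\beta\in(0,1)$ leads to a block lower triangular all-at-once system with $M$ block rows. Keeping $b$ block diagonals gives a preconditioner for which all preconditioned eigenvalues equal $1$, and GMRES terminates within $\lceil M/b\rceil$ steps. We determine how many steps are needed to reach a tolerance $e^{-L}$, $L\ge1$. For every grading exponent and every symmetric negative semidefinite spatial matrix, a constant multiple of
$$\min\left\{M/b,\ (M/b)^{\beta/(2-\beta)}L^{(2-2\beta)/(2-\beta)}\right\}$$
steps is sufficient. Once $L$ exceeds a constant, this order is also necessary for every Krylov subspace method with this preconditioner. The lower bound holds already for the free decay of one spatial mode with bounded eigenvalue. All constants are independent of $M$, $b$ and $L$.

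## 1. Introduction

Subdiffusion models describe transport in media that trap particles for long times. Their standard example is
$$
\frac1{\Gamma(1-\beta)}\int_0^t(t-s)^{-\beta}\partial_su(\cdot,s)\,ds=\Delta u+f\quad\text{in }\Omega\times(0,T_0],\tag{1.1}
$$
with $0<\beta<1$, homogeneous Dirichlet conditions and $u(\cdot,0)=u_0$. The solution is usually singular at $t=0$. Stynes et al. [1] and Liao et al. [2] showed that the $L1$ scheme recovers its full order on suitably graded meshes.

Collecting all time levels gives an all-at-once system. On uniform meshes it is block Toeplitz, and Lin et al. [3] proved mesh-independent GMRES bounds for block $\alpha$-circulant preconditioners. Another approach, which needs no Toeplitz structure, is to discard the distant part of the nonlocal operator. Bertaccini and Durastante [4] used it for space-fractional problems. Zhao, Gu and Ostermann [5] applied it to the graded part of the $L1$ system by retaining three block diagonals. They proved that all preconditioned eigenvalues equal $1$ and that the minimal polynomial has degree at most $\lceil M/3\rceil$, where $M$ is the number of graded steps. We know of no better bound for this preconditioner.

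The experiments in [5] show a slow growth that these results do not explain. In one series, BiCGSTAB takes $3,5,7,10,14$ iterations for $M=13,26,52,103,205$. This suggests the question of this paper: *how does the necessary number of iterations depend on $M$, on the bandwidth and on the tolerance?*

Eigenvalues alone cannot answer it [6]. Nevanlinna [7, 8] and Lubich [9] studied polynomial acceleration of iterations of Volterra type, and [8] relates superlinear convergence to resolvent growth. Potential theory and the numerical range give upper bounds in terms of a set in the plane [10, 11]. A corner of that set produces a fractional exponent, an effect also exploited by Yarotsky [12]. However, a bound from one fixed set is proportional to the logarithm of the tolerance, and it gives no lower bound for a given right-hand side.

For $b$ retained diagonals and tolerance $e^{-L}$, put
$$
m=\frac Mb,\qquad \gamma=\frac{\beta}{2-\beta},\qquad k_*(m,L)=\min\{m,\ m^{\gamma}L^{1-\gamma}\}.\tag{1.2}
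$$
We prove that $O(k_*)$ steps suffice for all $L\ge1$ if the spatial matrix is symmetric negative semidefinite (Theorem 3.2). We also prove that order $k_*$ steps are necessary when $L$ exceeds a constant. This holds for a class of positive time profiles in any spatial mode with bounded eigenvalue (Theorem 4.1). For example, if $\beta=1/2$, $b=3$ and the tolerance is small and fixed, the sharp order is $M^{1/3}$. The grading affects only the constants.

Section 2 sets up the system and compares it with its uniform counterpart. Sections 3 and 4 contain the upper and the lower bound. Two examples are treated in Section 5, and Section 6 concludes.

## 2. The all-at-once system

Norms are Euclidean unless indicated otherwise, and $\mathbf 1$ is the vector of ones. In Sections 2 and 3, the positive constants $c$ and $C$ depend only on $\beta$ and the grading exponent $r$. We write $x\asymp y$ for $cx\le y\le Cx$, and we often use $\|Y\|^2\le\|Y\|_1\|Y\|_\infty$. Let
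$$\Gamma_\beta=\Gamma(1-\beta),\qquad\theta=\frac{\beta\pi}2,\qquad\rho=\frac1{2-\beta}.$$
Then $\gamma=\beta\rho$ and $\rho(\pi-\theta)=\pi/2$.

### 2.1. The scheme and the preconditioner

Let $t_n=T_0(n/M)^r$ with $r\ge1$, and let $\tau_n=t_n-t_{n-1}$. The $L1$ scheme reads
$$
\sum_{j=1}^na_{n,j}(\boldsymbol u^j-\boldsymbol u^{j-1})=B\boldsymbol u^n+\boldsymbol f^n,\qquad a_{n,j}=\frac1{\Gamma_\beta\tau_j}\int_{t_{j-1}}^{t_j}(t_n-s)^{-\beta}ds .
$$
Throughout, $B$ is real, symmetric and negative semidefinite, as is the five-point Laplacian. Let $A$ be the lower triangular $M\times M$ matrix with $A_{nj}=a_{n,j}-a_{n,j+1}$, where $a_{n,n+1}=0$. For an integer $1\le b\le M$, let $\mathrm{band}_b(A)$ retain the entries with $n-j<b$. Define
$$
\mathcal M=A\otimes I-I\otimes B,\qquad P_b=\mathrm{band}_b(A)\otimes I-I\otimes B,\qquad\mathcal X=P_b^{-1}\mathcal M .
$$
The preconditioner of [5, Section 3.1] is the case $b=3$.

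After $k$ steps, a Krylov subspace method has multiplied the initial error and the initial preconditioned residual by $p(\mathcal X)$. Here $p(0)=1$ and $\deg p\le k$, and $p$ may depend on the data. One BiCGSTAB iteration counts as two steps. Left-preconditioned GMRES minimizes the preconditioned residual over all such $p$.

We scale the rows by setting $\tilde a_{n,j}=\Gamma_\beta\tau_n^\beta a_{n,j}$ and
$$
H=\Gamma_\beta\,\mathrm{diag}(\tau_n^\beta)A,\qquad N=\mathrm{band}_b(H)-H,\qquad\Lambda=\lambda\Gamma_\beta\,\mathrm{diag}(\tau_n^\beta).
$$
Then $\mathcal X$ is orthogonally similar to the direct sum, over the eigenvalues $\lambda\ge0$ of $-B$, of the matrices
$$X=\tilde P^{-1}(H+\Lambda),\qquad \tilde P=H+\Lambda+N .$$
For $\zeta\ne1$, put $\mu=\zeta/(1-\zeta)$ and $W=W(\zeta)=H+\Lambda-\mu N$. Since $\tilde P(X-\zeta)=(1-\zeta)W$ and $\tilde P=W+N/(1-\zeta)$, we have
$$
(X-\zeta)^{-1}=(1-\zeta)^{-1}I+(1-\zeta)^{-2}W^{-1}N.\tag{2.1}
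$$

### 2.2. Comparison with the uniform mesh

Let $\alpha_l=\int_0^1(l+x)^{-\beta}dx$ for $l\ge0$, and $\omega_l=\alpha_{l-1}-\alpha_l\asymp l^{-1-\beta}$ for $l\ge1$. For $r=1$, the matrix $H$ is the Toeplitz matrix $H^0$ with diagonal $\alpha_0$ and $l$th subdiagonal $-\omega_l$.

**Lemma 2.1.**

(i) *We have $\tilde a_{n,j}\ge\alpha_{n-j}$ and $(H\mathbf 1)_n\ge n^{-\beta}$. All column sums of $H$ are nonnegative.*

(ii) *If $l=n-j\ge1$, then $(j/n)^{2r}\omega_l\le-H_{nj}\le Cl^{-1-\beta}$. In particular, $N\ge0$ entrywise and $\|N\|\le Cb^{-\beta}$.*

(iii) *The absolute sums of the $n$th row and of the $n$th column of $H-H^0$ are at most $Cn^{-\beta}$.*

**Proof.** The step $\tau_n$ is proportional to $\int_0^1(n-x)^{r-1}dx$, a convolution of log-concave functions. Hence $\tau_{n+1}/\tau_n$ is nonincreasing. This ratio is at least $1$. It equals $2^r-1$ for $n=1$ and is at most $(n/(n-1))^{r-1}$ for $n\ge2$, so it never exceeds $(1+1/n)^{2r}$. Thus $\varrho_i=\tau_i/\tau_n\in[(i/n)^{2r},1]$ for $i\le n$.

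With $y=\varrho_{j+1}+\dots+\varrho_n$, we have
$$\tilde a_{n,j}=\int_0^1(y+x\varrho_j)^{-\beta}dx\ge\alpha_{n-j}.$$
In particular, $(H\mathbf 1)_n=\tilde a_{n,1}\ge n^{-\beta}$. Moreover, $\tau_{i+1}/\tau_{n+1}\ge\tau_i/\tau_n$ gives $\tilde a_{n+1,j+1}\le\tilde a_{n,j}$. So the $j$th column sum is at least $\tilde a_{M,j}>0$. This proves (i).

For $j<n$, integration by parts gives
$$
-H_{nj}=\beta\int_0^1(1-x)\left[\varrho_{j+1}(y-x\varrho_{j+1})^{-1-\beta}+\varrho_j(y+x\varrho_j)^{-1-\beta}\right]dx .
$$
This equals $\omega_l$ when all $\varrho_i=1$. Therefore $\varrho_j\omega_l\le-H_{nj}\le\varrho_j^{-1-\beta}\omega_l$.

For $j\ge n/2$, it follows that $|H_{nj}+\omega_l|\le C\omega_l\,l/n$. For $j<n/2$, at least $n/4$ terms of $y-\varrho_{j+1}$ are at least $4^{-r}$. In that case both $|H_{nj}|$ and $\omega_l$ are at most $Cn^{-1-\beta}$. In either case,
$$|H_{nj}+\omega_l|\le Cl^{-\beta}/n .$$
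This gives (ii). The diagonals of $H$ and $H^0$ agree, so summation gives (iii). $\square$

For $|z|\le1$, define
$$
a(z)=\sum_{l\ge1}\omega_l(1-z^l),\qquad\nu(z)=\sum_{l\ge b}\omega_lz^l,\qquad w(z)=a(z)-\mu\nu(z),
$$
and put $d=\nu(1)\asymp b^{-\beta}$. Let $W^0$ be the lower triangular Toeplitz matrix with symbol $w$. If $|\mu|\le2$, then Lemma 2.1(iii) also holds for $W-\Lambda-W^0$. The representation of $a$ in the next proof is standard for the uniform $L1$ scheme; see [13].

**Lemma 2.2.** *For $|z|\le1$, $z\ne1$, we have $|\arg a(z)|\le\theta$ and $|a(z)|\asymp|1-z|^\beta$. For $\operatorname{Re}s\ge0$ and $|s|\le1$, we have $a(e^{-s})=\Gamma_\beta s^\beta+O(|s|^2)$. If $|\zeta|\le1/2$ and $|z|\le1$, then*
$$
|w(z)-a(z)+\zeta d|\le C|\zeta|\,\big(|a(z)|+|\zeta|d\big).\tag{2.2}
$$

**Proof.** We have $(1-\beta)a(z)=(1-z)^2z^{-1}\sum_{l\ge1}l^{1-\beta}z^l$. Poisson summation yields
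$$
a(e^{-s})=4\Gamma_\beta\sinh^2(s/2)\sum_{j\in\mathbb Z}(s+2\pi \mathrm ij)^{\beta-2},
$$
which gives the expansion. For imaginary $s$, the right side is a nonnegative combination of $e^{\pm \mathrm i\theta}$. The maximum principle for $\operatorname{Re}(e^{\pm \mathrm i(\pi/2-\theta)}a)$ extends the sector bound to the disc.

Both $|a|$ and $|d-\nu|$ are at most $\sum_l\omega_l\min\{2,l|1-z|\}\le C|1-z|^\beta$. The lower bound for $|a|$ follows from the expansion near $z=1$, and from $\operatorname{Re}a\ge\omega_1\operatorname{Re}(1-z)$ elsewhere. Finally, $w-a+\zeta d=\mu(d-\nu)-(\mu-\zeta)d$, which gives (2.2). $\square$

## 3. Resolvent analysis and the upper bound

### 3.1. The resolvent of the preconditioned matrix

The comparison with $W^0$ is poor in the first rows. These rows are controlled by a weighted estimate.

**Lemma 3.1.** *There is a constant $C_1$ such that, for $0<|\mu|\le2$, $\sigma=C_1|\mu|^{1/\beta}/b$ and all $u\in\mathbb C^M$,*
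$$
\sum_n\big(n^{-\beta}+|\mu|b^{-\beta}\big)e^{-2\sigma n}|u_n|^2\le C\|Wu\|\,\|u\|.\tag{3.1}
$$
*Moreover, the leading $J\times J$ block of $W$ satisfies*
$$
\|W_{[J]}^{-1}\|\le Cb^\beta|\mu|^{-1}\exp\big(C|\mu|^{1/\beta}J/b\big).\tag{3.2}
$$

**Proof.** Write $Y_\sigma=(e^{-\sigma(n-j)}Y_{nj})$ and $z=e^{-\sigma}$. The row and column sums of $H_\sigma$ are at least those of $H$. Also, since $\alpha_l$ decreases,
$$
(H_\sigma\mathbf 1)_n=\tilde a_{n,1}z^{n-1}+(1-z)\sum_{j=2}^n\tilde a_{n,j}z^{n-j}\ge(1-z)\sum_{l\ge0}\alpha_lz^l=a(z).
$$
The off-diagonal entries of $H_\sigma$ are nonpositive. Using $2|y_ny_j|\le|y_n|^2+|y_j|^2$, we get
$$\operatorname{Re}y^*H_\sigma y\ge c\sum_n\big(n^{-\beta}+\min\{\sigma,1\}^\beta\big)|y_n|^2 .$$
Next, $\Lambda\ge0$ and
$$|\mu|\,\|N_\sigma\|\le C|\mu|b^{-\beta}e^{-\sigma}\le CC_1^{-\beta}\min\{\sigma,1\}^\beta .$$
For large $C_1$, the same lower bound therefore holds for $W_\sigma$, with a smaller $c$. Since $\min\{\sigma,1\}^\beta\ge|\mu|b^{-\beta}/2$, the choice $y_n=e^{-\sigma n}u_n$ gives (3.1). The argument applies to every leading block, and (3.2) follows. $\square$

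**Theorem 3.1.** *Let $C_2$ be sufficiently large. The following bounds hold uniformly in $M$, $b$ and $\lambda\ge0$.*

(a) *If $0<|\zeta|\le1/2$, then $\|(X-\zeta)^{-1}\|\le C|\zeta|^{-1}\exp(Cm|\zeta|^{1/\beta})$.*

(b) *If $0<C_2|\zeta|\le\epsilon\le\pi/2-\theta$ and $|\arg\zeta|\ge\theta+\epsilon$, then $\|(X-\zeta)^{-1}\|\le C|\zeta|^{-1}\exp(C\epsilon^{-1/\beta})$.*

(c) *If $|1-\zeta|\ge1+\epsilon$ with $\epsilon>0$, then $\|(X-\zeta)^{-1}\|$ is bounded in terms of $\beta$, $r$ and $\epsilon$.*

**Proof.** Part (a) follows from (2.1) and (3.2).

Suppose now that $0<|\mu|\le2$ and that $\operatorname{Re}(e^{\mathrm i\vartheta}w)\ge\kappa d$ on $|z|=1$, for some $\kappa>0$ and $|\vartheta|\le\pi/2$. Then $\operatorname{Re}(e^{\mathrm i\vartheta}u^*\Lambda u)\ge0$, and comparison with $W^0$ gives
$$
\kappa d\|u\|^2\le\|Wu\|\,\|u\|+C\sum_nn^{-\beta}|u_n|^2 .
$$
By (3.1), the last sum is at most $K^{-\beta}\|u\|^2+Ce^{2\sigma K}\|Wu\|\|u\|$ for every $K>0$. Taking $K$ to be a large multiple of $b\kappa^{-1/\beta}$, we obtain
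$$
\|W^{-1}N\|\le C\kappa^{-1}\exp\big(C(|\mu|/\kappa)^{1/\beta}\big).\tag{3.3}
$$

For (b), we may assume $\arg\zeta\in[\theta+\epsilon,\pi]$. Take $\vartheta=\pi/2-\theta-\epsilon/2$. Both $e^{\mathrm i\vartheta}a$ and $-e^{\mathrm i\vartheta}\zeta$ lie in the sector $|\arg|\le\pi/2-\epsilon/2$. By (2.2),
$$
\operatorname{Re}(e^{\mathrm i\vartheta}w)\ge\big(\sin(\epsilon/2)-C|\zeta|\big)\big(|a|+|\zeta|d\big)\ge\epsilon|\zeta|d/4 .
$$
So (3.3) applies with $\kappa=\epsilon|\zeta|/4$, and the factor $1/\epsilon$ is absorbed by the exponential.

For (c), we have $|\mu|\le2$ and $w=\sum_{l<b}\omega_l(1-z^l)+d-\nu/(1-\zeta)$. So (3.3) applies with $\vartheta=0$ and $\kappa=\epsilon/(1+\epsilon)$. In both cases, (2.1) completes the proof. $\square$

### 3.2. An accelerated iteration

A contour with a fixed angular gap $\epsilon$ would not give the sharp exponent. We therefore let the gap vary with $|\zeta|$, and compensate for the factor $\exp(C\epsilon^{-1/\beta})$ by a rapidly decreasing polynomial.

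Put $\eta=\beta(1-\beta)/16$, $\rho'=\rho-\eta$ and $\theta_1=\theta/2+\pi/4$. Then $6\eta/\beta<\rho'$ and $1/\beta-2\eta\ge1$. Fix $\epsilon_0>0$ with
$$4\epsilon_0\le\min\{\theta,\pi/2-\theta\},\qquad\rho'(\pi-\theta+2\epsilon_0)<\pi/2 .$$
Take $C_2$ large enough for Theorem 3.1 and Lemma 4.1. Then take $R>0$ with $C_2R\le\epsilon_0$ and $5R\le\cos\theta_1$, and small enough for Lemma 4.3. These choices depend only on $\beta$ and $r$.

For a scale $0<\delta<R$, write $\xi=\zeta/\delta$ and
$$\epsilon_\delta(x)=\epsilon_0\min\{1,(\delta/x)^{2\eta}\}+C_2x,\qquad0<x\le R .$$
For $0<x_0<R$, define
$$
G(x_0)=\{x_0\le|\zeta|\le R,\ |\arg\zeta|\le\theta+\epsilon_\delta(|\zeta|)\}\ \cup\ \{|\zeta|\ge R,\ |\zeta-2|\le2\}.
$$
This set lies in the disc $|\zeta-2|\le2$ and contains $1$ in its interior. On it, $\operatorname{Re}\zeta\ge c|\zeta|$. Since $|1-\zeta|^2=1+|\zeta|^2/2$ on the circle $|\zeta-2|=2$, Theorem 3.1(b),(c) gives
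$$
\|(X-\zeta)^{-1}\|\le C|\zeta|^{-1}\exp\big(C|\xi|^{\rho'}\big)\qquad\text{for }\zeta\in\partial G(x_0),\ |\zeta|>x_0.\tag{3.4}
$$

The polynomial is built from a canonical product with positive zeros, a classical construction in the theory of entire functions [14].

**Lemma 3.2.** *There is a constant $R_0\ge1$ with the following property. If $R_0\delta<R$, then there is a polynomial $q$ with only positive zeros such that $q(0)=1$, $\deg q\le C\delta^{-\rho}$ and*
$$|q(\zeta)|\le\exp(-c|\xi|^{\rho'})\qquad\text{on }G(R_0\delta).$$

**Proof.** Define $x_j>1$ by $x_j^\rho-x_j^{\rho'}=j$, and let $\Phi(\xi)=\prod_{j\ge1}(1-\xi/x_j)$. The counting function $n(x)$ of the $x_j$ differs from $x^\rho-x^{\rho'}$ by at most $\min\{1,x^{\rho'}\}$. Hence, for $|\arg\xi|\ge\theta$,
$$
\begin{aligned}
\log|\Phi(\xi)|&=\operatorname{Re}\int_0^\infty\frac{-\xi\,n(x)}{x(x-\xi)}\,dx\\
&=\frac{\pi\operatorname{Re}(-\xi)^\rho}{\sin\pi\rho}-\frac{\pi\operatorname{Re}(-\xi)^{\rho'}}{\sin\pi\rho'}+O\big(\log(2+|\xi|)\big).
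\end{aligned}
$$
On the curves $|\arg\zeta|=\theta+\epsilon_\delta(|\zeta|)$, $\delta\le|\zeta|\le R$, we have $\operatorname{Re}(-\xi)^{\rho'}\ge c|\xi|^{\rho'}$ and
$$
\operatorname{Re}(-\xi)^\rho=|\xi|^\rho\sin\big(\rho\,\epsilon_\delta(|\zeta|)\big)\le|\xi|^{\rho-2\eta}+C\delta^{-\rho}|\zeta| .
$$
So, for $|\xi|\ge R_0$ with $R_0$ large, on these curves
$$
\log|\Phi(\xi)|\le-c|\xi|^{\rho'}+C\delta^{-\rho}|\zeta|.\tag{3.5}
$$

Let $\Phi_\delta$ be the product of the factors with $x_j\le1/\delta$. There are at most $\delta^{-\rho}$ of them. For $|\zeta|\le R$, removing the other factors increases the logarithm by at most
$$2|\xi|\sum_{x_j>1/\delta}x_j^{-1}\le C\delta^{-\rho}|\zeta| .$$
Thus (3.5) holds for $\Phi_\delta$ on the curves. It also holds between them, because $|\Phi_\delta(\xi)|$ is nondecreasing in $|\arg\xi|$ for fixed $|\xi|$. For $R\le|\zeta|\le4$ it holds with a larger $C$, since $\log|\Phi_\delta(\xi)|\le\log\Phi(-4/\delta)\le C\delta^{-\rho}$.

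Finally, $|1-\zeta/4|^2\le1-\operatorname{Re}\zeta/4\le e^{-c|\zeta|}$ on $G(R_0\delta)$. Take $q(\zeta)=\Phi_\delta(\zeta/\delta)(1-\zeta/4)^{\lceil C'\delta^{-\rho}\rceil}$ with $C'$ large. $\square$

**Theorem 3.2.** *Let $0<\beta<1$, $r\ge1$, $1\le b\le M$ and $L\ge1$, and let $B$ be symmetric negative semidefinite. There is a polynomial $p$ with only positive zeros, depending only on $\beta$, $r$, $m$ and $L$, such that*
$$
p(0)=1,\qquad\deg p\le C(\beta,r)\,k_*(m,L),\qquad\|p(P_b^{-1}\mathcal M)\|\le e^{-L}.
$$

**Proof.** Let $\delta=(L/m)^\beta$. If $R_0\delta\ge R$, then $k_*\ge cm$. The entries of $I-X=\tilde P^{-1}N$ vanish for $n-j<b$. So, as in [5], the polynomial $(1-\zeta)^{\lceil m\rceil}$ annihilates $X$.

Otherwise $L\le m$. We take $p=q^J$ with $J=\lceil C'L\rceil$, so that $\deg p\le CL\delta^{-\rho}=Ck_*$. On the arc $|\zeta|=R_0\delta$, Theorem 3.1(a) bounds the resolvent by $C|\zeta|^{-1}e^{CL}$. Together with (3.4) and Cauchy's formula, this gives
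$$
\|p(X)\|\le C\int_{\partial G(R_0\delta)}\exp\big(-(cJ-CL)|\xi|^{\rho'}\big)\frac{|d\zeta|}{|\zeta|}.
$$
On the contour we have $|\xi|\ge1$. Moreover, $\int e^{-|\xi|^{\rho'}}|d\zeta|/|\zeta|\le C$, because $x|\epsilon_\delta'(x)|\le C$. For large $C'$, we obtain $\|p(X)\|\le e^{-L}$ for every $\lambda\ge0$. $\square$

Theorem 3.2 bounds the number of GMRES steps for every right-hand side. Since the zeros of $p$ are positive, the same bound is attained in exact arithmetic by a Richardson iteration with prescribed positive relaxation parameters.

## 4. A matching lower bound

We now assume that $\lambda$ and a vector $v\in\mathbb R^M$ satisfy
$$
0\le\lambda T_0^\beta\le\lambda_*,\qquad c_*(n/M)^{q_*}\le v_n\le1\quad(1\le n\le M),\tag{4.1}
$$
where $c_*>0$ and $q_*\ge0$. Constants may also depend on $\lambda_*$, $c_*$ and $q_*$. Note that $\Lambda_{nn}\le CM^{-\beta}$.

For a polynomial $p$, put
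$$
e_p=M^{-1/2}\|p(X)v\|,\qquad\psi(\zeta)=m^{-\beta}M^{-1/2}\,W(\zeta)^{-1}N\big(p(\zeta)v-p(X)v\big).
$$
By (2.1), $\psi$ is a vector-valued polynomial. We will bound $p$ in terms of $e_p$ and $\psi$ inside the sector $|\arg\zeta|<\theta$, and $\psi$ in terms of $p$ outside it.

### 4.1. Approximate left eigenvectors

Let $0<C_2x\le\epsilon\le\theta/2$, and put
$$h=x^{1/\beta}/b,\qquad \ell=Mh,\qquad U=\{xe^{t}:\ t\in\mathbb C,\ |t|\le\theta-\epsilon/2\}.$$
Every $\zeta\in U$ satisfies $x/5\le|\zeta|\le5x$ and $|\arg\zeta|\le\theta-\epsilon/2$.

**Lemma 4.1.** *Let $C_2$ be large, and let $\sigma=c_1\epsilon h$ with a suitable $c_1>0$. For $\zeta\in U$, the symbol $w$ has exactly one zero $e^{-s(\zeta)}$ in $|z|\le1$. This zero is simple, with $\operatorname{Re}s(\zeta)\ge2\sigma$ and $|s(\zeta)|\le Ch$. Moreover, $|w(z)|\ge c\epsilon h^\beta$ on $|z|=e^{-\sigma}$.*

**Proof.** Put $s_*=(\zeta d/\Gamma_\beta)^{1/\beta}$. Then $|s_*|\asymp h$, and $\operatorname{Re}s_*\ge3\sigma$ for small $c_1$. Write $z=e^{-s}$ with $\operatorname{Re}s\ge0$ and $|\operatorname{Im}s|\le\pi$.

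Fix $C'$ large, with $C'h\ge2|s_*|$. For large $C_2$ we have $C'h\le1$. If $|s|\ge C'h$, Lemma 2.2 gives $|w|\ge|a|-|\mu|d\ge h^\beta$. If $|s|\le C'h$, the same lemma and $h^{2-\beta}\le x$ give
$$w(e^{-s})=\Gamma_\beta(s^\beta-s_*^\beta)+O(xh^\beta).$$
On this half-disc, $|s^\beta-s_*^\beta|\ge ch^{\beta-1}|s-s_*|$, as one sees by differentiating the inverse map on its convex domain. Hence, for $|s-s_*|\ge\sigma$, the main term has modulus at least $c\epsilon h^\beta$. For large $C_2$, this is at least twice the error. Rouché's theorem on $|s-s_*|\le\sigma$ finishes the proof. $\square$

By uniqueness, $s(\zeta)$ is analytic and $s(x)$ is real. Truncated geometric sequences are exponentially accurate pseudo-eigenvectors of Toeplitz matrices [15]. The next proof corrects them to fit the graded matrix.

**Lemma 4.2.** *There is a constant $C_3$ with the following property. If $\ell\ge C_3\epsilon^{-2/\beta}$, $|\zeta_0|=x$ and $|\arg\zeta_0|\le\theta-\epsilon$, then every polynomial $p$ satisfies*
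$$
|p(\zeta_0)|\le\exp\Big(\frac C\epsilon\big(\epsilon^{-2/\beta}+\log\ell\big)\Big)\Big(e_p+e^{-c\epsilon\ell}\max_U\|\psi\|\Big).
$$

**Proof.** *Step 1: a null vector on the half-line.* Let $K=\lceil C'\epsilon^{-2/\beta}/h\rceil$ with $C'\ge4$ large, and let $C_3=8C'$. Then $K\ge4/h\ge4b$ and $4K\le M$.

For $\zeta\in U$, regard $W^0$ as an infinite matrix and let $\widehat W=W^0+E$. Here $E$ equals $W-W^0$ in the leading $M\times M$ block and vanishes elsewhere. The absolute sums of its $n$th row and column are at most $Cn^{-\beta}$.

Consider sequences $(y_n)_{n\ge K}$ with the norm
$$\|y\|_\sigma^2=\sum_{n\ge K}e^{2\sigma(n-K)}|y_n|^2 .$$
The shift $(Sy)_n=y_{n+1}$ has norm $e^{-\sigma}$, and $(W^0)^T$ acts as $w(S)$. Since $E^T$ is upper triangular, $\|E^T\|_\sigma\le CK^{-\beta}$.

On two-sided sequences, the shift is $e^{-\sigma}$ times a unitary operator. By Lemma 4.1, $w(S)$ is invertible there. Extending by zero, inverting and restricting gives a right inverse $Q$ of $w(S)$ with $\|Q\|_\sigma\le C/(\epsilon h^\beta)$. Thus $\|QE^T\|_\sigma\le C(C')^{-\beta}\epsilon\le1/2$.

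Let $y^0_n=e^{-s(\zeta)(n-K)}$ and $y=(I+QE^T)^{-1}y^0$. Then $(w(S)+E^T)y=w(S)y^0=0$, and
$$
\|y\|_\sigma\le C(\epsilon h)^{-1/2},\qquad\|y-y^0\|_\sigma\le C(C')^{-\beta}h^{-1/2}.\tag{4.2}
$$
Extend $y$ to $1\le n<K$ by back substitution, so that $\widehat W^Ty=0$. Each $y_n$ is continuous on $U$ and analytic in its interior.

*Step 2: truncation.* For $1\le J\le M/2$, let $\chi_n=\min\{1,(2-n/J)_+\}$ and $y^{(J)}=(\chi_ny_n)_{n\le M}$. Then
$$(W^Ty^{(J)})_j=\sum_{n>j}(\chi_n-\chi_j)\widehat W_{nj}y_n .$$
Only indices $n>J$ contribute, and $\sum_l\min\{1,l/J\}l^{-1-\beta}\le CJ^{-\beta}$. Hence
$$
\|W^Ty^{(J)}\|\le CJ^{-\beta}\Big(\sum_{n>J}|y_n|^2\Big)^{1/2}.\tag{4.3}
$$
Taking $J=K$ and applying (3.2) to $W_{[2K]}$, we get $\|y^{(K)}\|\le Ce^{CKh}\|y\|_\sigma$. Now let $\tilde y=y^{(M/2)}$ and $\Pi=\exp(C\epsilon^{-2/\beta})$, with $C$ large. By (4.2) and (4.3),
$$
\|\tilde y\|\le\Pi h^{-1/2},\qquad\|W^T\tilde y\|\le\Pi h^{-1/2}M^{-\beta}e^{-\sigma M/4}.
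$$
Define $F(\zeta)=\tilde y^TNv/Z$, where $Z=C\,\Pi\,b^{-\beta}(M/h)^{1/2}$ with $C$ large. Since $p(\zeta)Nv=Np(X)v+m^\beta M^{1/2}W\psi$, we obtain
$$
|F|\le1,\qquad|pF|\le e_p+e^{-c\epsilon\ell}\|\psi\|\qquad\text{on }U.\tag{4.4}
$$

*Step 3: a lower bound for $|F(x)|$.* Let $\zeta=x$ and $s=s(x)$. The tail $(y_n)_{n>M}$ is annihilated by $w(S)$. By Lemma 4.1, $w(z)=(z-e^{-s})w_1(z)$ with $1/w_1$ analytic in $|z|<1$. So $w_1(S)$ is invertible, and the tail is a multiple of $(e^{-sn})$.

Since $\mu>0$, the matrix $\widehat W$ has a positive diagonal and negative entries below it. Back substitution shows that all $y_n$ are positive multiples of one number. As $Nv\ge0$, it follows that
$$|\tilde y^TNv|\ge\sum_{K\le n\le K+1/h}|y_n|\,(Nv)_n .$$
In this range $y_n^0\ge c$. So (4.2) and the Cauchy–Schwarz inequality give $\sum|y_n|\ge c/h$, provided $C'$ is large. Keeping only the terms with $b\le n-j\le2b$, Lemma 2.1(ii) and (4.1) give
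$$(Nv)_n\ge cb^{-\beta}(K/M)^{q_*}\ge cb^{-\beta}\ell^{-q_*}.$$
Therefore $|F(x)|\ge c\,\Pi^{-1}\ell^{-q_*-1/2}$.

*Step 4: removal of $F$.* In the variable $t=\log(\zeta/x)$, the set $U$ is a disc centred at $0$. Its Poisson kernel at the point corresponding to $\zeta_0$ is at most $C/\epsilon$. The boundary mean of $-\log|F|\ge0$ is at most $-\log|F(x)|$, by Jensen's inequality. Since $\log|p|=\log|pF|-\log|F|$ is subharmonic,
$$\log|p(\zeta_0)|\le\log\max_U|pF|+\frac C\epsilon\log\frac1{|F(x)|}.$$
Inserting (4.4) and Step 3 proves the lemma. $\square$

### 4.2. The necessary number of iterations

For $0<\delta\le R/4$, write again $\xi=\zeta/\delta$, and let
$$D=\{\delta\le|\zeta|\le R,\ |\arg\zeta|\le\theta-\epsilon_\delta(|\zeta|)\}.$$
We need a weighted inequality of Bernstein–Walsh type for this set.

**Lemma 4.3.** *Let $R$ be sufficiently small, let $\deg p\le k$, and let $\Theta\ge k\delta^\rho$. If $|p(\zeta)|\le\exp(\Theta|\xi|^{\rho'})$ on $D$, then $|p(\zeta)|\le\exp(C\Theta(1+|\xi|))$ for $|\zeta|\le4$.*

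**Proof.** The set $D$ contains a disc of radius $cR$. The growth bound for polynomials outside a disc gives
$$\log|p|\le\Theta\delta^{-\rho}+Ck\le C\Theta\delta^{-\rho}\qquad\text{for }|\zeta|\le4.\tag{4.5}$$
This settles the range $R\le|\zeta|\le4$. On $\{|\zeta|<R\}\setminus D$, consider the harmonic function
$$V(\zeta)=\operatorname{Re}\big[(1-\xi)^\rho+C'(1-\xi)^{\rho'}+\delta^{-\rho}\zeta\big]+C'' .$$
We claim that $V\ge|\xi|^{\rho'}+c\delta^{-\rho}|\zeta|$ on the boundary of this set, if $C'$ and then $C''$ are large.

On the arc $|\xi|=1$ this is clear. At all other boundary points, $|\xi|\ge1$ and $|\arg\zeta|\ge\theta-\epsilon_\delta(|\zeta|)$. There $\operatorname{Re}(-\xi)^{\rho'}\ge c|\xi|^{\rho'}$, by the choice of $\epsilon_0$. Replacing $1-\xi$ by $-\xi$ changes each power by $O(1)$. Two cases remain.

- If $|\arg\zeta|\le\theta_1$, then $\operatorname{Re}\zeta\ge|\zeta|\cos\theta_1$ and
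$$\operatorname{Re}(-\xi)^\rho\ge-\epsilon_\delta(|\zeta|)|\xi|^\rho\ge-|\xi|^{\rho'}-C_2R^\rho\delta^{-\rho}|\zeta| .$$
For small $R$, we have $C_2R^\rho\le\frac12\cos\theta_1$.
- If $|\arg\zeta|\ge\theta_1$, then $\operatorname{Re}(-\xi)^\rho\ge\cos(\rho(\pi-\theta_1))\,\delta^{-\rho}|\zeta|^\rho\ge2\delta^{-\rho}|\zeta|$ for small $R$.

This proves the claim. By the hypothesis and (4.5), $\log|p|\le C\Theta V$ on the boundary, and hence inside. Finally, $V\le C(1+|\xi|)$. $\square$

**Theorem 4.1.** *Let $0<\beta<1$, $r\ge1$ and $1\le b\le M$. Let $\varphi$ be an eigenvector of $-B$ with eigenvalue $\lambda$, and assume (4.1). There are $c_0,L_0>0$, depending only on $\beta$, $r$, $\lambda_*$, $c_*$ and $q_*$, with the following property. If $L\ge L_0$, $p(0)=1$ and $\deg p<c_0k_*(m,L)$, then*
$$\|p(P_b^{-1}\mathcal M)(v\otimes\varphi)\|>e^{-L}\|v\otimes\varphi\| .$$

**Proof.** First assume that $\delta=(L/m)^\beta\le R/4$. Put $k=\deg p$ and $\Theta=k\delta^\rho+\log L\ge1$. Since $k\delta^\rho<c_0L$, the ratio $\Theta/L$ can be made as small as we wish by the choice of $c_0$ and $L_0$. Let $G=G(m^{-\beta})$ and
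$$\Sigma=\max_{\zeta\in G}|e^{-C_4\Theta\xi}|\,\|\psi(\zeta)\|,$$
where $C_4$ is fixed below.

For $\zeta\in D$, we apply Lemma 4.2 with $x=|\zeta|$ and $\epsilon=\epsilon_\delta(x)\ge\epsilon_0|\xi|^{-2\eta}$. Here $\ell=L|\xi|^{1/\beta}$. For large $L_0$, we have $\ell\ge C_3\epsilon^{-2/\beta}$ and $U\subset G$. By the choice of $\eta$,
$$\epsilon\ell\ge\epsilon_0L|\xi|,\qquad\epsilon^{-1}\big(\epsilon^{-2/\beta}+\log\ell\big)\le C\Theta|\xi|^{\rho'} .$$
Hence, for some $c_2>0$,
$$
|p(\zeta)|\le e^{C\Theta|\xi|^{\rho'}}\big(e_p+e^{-(2c_2L-5C_4\Theta)|\xi|}\,\Sigma\big)\qquad\text{on }D .
$$
If $5C_4\Theta\le c_2L$, the bracket is at most $Y=e_p+e^{-c_2L}\Sigma$. In particular, $Y>0$. Lemma 4.3, applied to $p/Y$, gives
$$
|p(\zeta)|\le Ye^{C_5\Theta(1+|\xi|)}\qquad\text{for }|\zeta|\le4.\tag{4.6}
$$

On $\partial G$ we have $|\zeta|\ge m^{-\beta}$. We use (2.1) and (3.4), together with Theorem 3.1(a) on the arc $|\zeta|=m^{-\beta}$, to get
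$$
\|\psi(\zeta)\|\le Ce^{C|\xi|^{\rho'}}\big(|p(\zeta)|+e_p\big)\le Ye^{C_6\Theta(1+|\xi|)}\qquad\text{on }\partial G .
$$
The constants $c_2$, $C_5$ and $C_6$ do not depend on $C_4$. We may therefore fix $C_4$ so that $C_4\operatorname{Re}\xi\ge C_6|\xi|$ on $G$. The maximum principle then yields $\Sigma\le Ye^{C_6\Theta}$.

Now choose $c_0$ and $L_0$ so that
$$5C_4\Theta\le c_2L,\qquad e^{C_6\Theta-c_2L}\le\tfrac12,\qquad2e^{C_5\Theta}<e^L .$$
Then $Y\le e_p+Y/2$. At $\zeta=0$, (4.6) gives $1\le2e_pe^{C_5\Theta}$, so that $e_p>e^{-L}$. Since $\|v\|\le M^{1/2}$, the assertion follows in this case.

It remains to treat $L>L_1:=m(R/4)^{1/\beta}$. If $L_1\ge L_0$, we apply the first case with $L_1$ and decrease $c_0$, using $k_*(m,L_1)\ge cm\ge ck_*(m,L)$. If $L_1<L_0$, then $m$ is bounded, and a small $c_0$ forces $p=1$. $\square$

## 5. Two examples

We show that (4.1) holds for two basic problems. Let $-B\varphi=\lambda\varphi$ with $\lambda T_0^\beta\le\lambda_*$, and take the zero initial guess. For fixed $\Omega$ and $T_0$, the lowest mode of the five-point Laplacian qualifies on every spatial grid. We use that $H+\Lambda$ and $\tilde P$ have entrywise nonnegative inverses. Moreover, Lemma 2.1 gives
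$$
b^{-\beta}\le(\tilde P\mathbf 1)_n\le C\min\{n,b\}^{-\beta}.\tag{5.1}
$$

**Example 1 (free decay).** Let $\boldsymbol f^n=0$ and $\boldsymbol u^0=\varphi$. The initial error is $v\otimes\varphi$, where $(H+\Lambda)v=H\mathbf 1$. Since $\Lambda_{nn}\le CM^{-\beta}\le C(H\mathbf 1)_n$, we have
$$H\mathbf 1\le(H+\Lambda)\mathbf 1\le CH\mathbf 1 .$$
Hence $c\le v_n\le1$. By Theorem 4.1, every Krylov subspace method preconditioned by $P_b$ needs at least $c_0k_*$ steps to reduce the error by the factor $e^{-L}$, for $L\ge L_0$.

**Example 2 (constant source).** Let $\boldsymbol u^0=0$ and $\boldsymbol f^n=\varphi$. The initial preconditioned residual is a multiple of $v\otimes\varphi$, where $(\tilde Pv)_n=b^{-\beta}(\tau_n/\tau_M)^\beta$. By (5.1), $v\le\mathbf 1$.

For $g_n=(n/M)^{2r+1}$, we have $g_n-g_{n-l}\le Clg_n/n$. Lemma 2.1(ii) and (5.1) then give
$$(\tilde Pg)_n\le C\min\{n,b\}^{-\beta}g_n\le Cb^{-\beta}(n/M)^{2r}\le C(\tilde Pv)_n .$$
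So $v\ge cg$, and (4.1) holds. By Theorems 3.2 and 4.1, the number of left-preconditioned GMRES steps for this problem lies between two constant multiples of $k_*(m,L)$, for all $L\ge L_0$.

**Remark 1.** The unrelaxed Richardson iteration is slower by a power of $m$. Indeed, $I-X\ge0$ and $(I-X)\mathbf 1\le\mathbf 1$. For $g_n=n/M$, Lemma 2.1 gives $(H+\Lambda)g\le CM^{-\beta}\mathbf 1$. By (5.1), $Xg\le Cm^{-\beta}\mathbf 1$, and so
$$(I-X)^k\mathbf 1\ge(I-X)^kg\ge g-Ckm^{-\beta}\mathbf 1 .$$
In Example 1 with a small fixed tolerance, this iteration therefore needs at least $cm^\beta$ steps, whereas $Cm^{\beta/(2-\beta)}$ accelerated steps suffice.

## 6. Concluding remarks

For symmetric negative semidefinite spatial matrices, the truncated preconditioner for the graded $L1$ system needs $O(k_*(M/b,L))$ Krylov steps. This order is attained when $L\ge L_0$ and some spatial eigenvalue satisfies $\lambda T_0^\beta\le\lambda_*$. Under these conditions and at a fixed tolerance, the worst-case count stays bounded under refinement if and only if $b$ is at least a fixed fraction of $M$. The termination bound $\lceil M/b\rceil$ has the correct order only when $L$ is at least of order $M/b$.

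The results concern exact arithmetic. We have not computed the constants, and we do not claim that they are uniform as $\beta\to0$ or $\beta\to1$. The theorems therefore give orders of growth and do not predict the individual counts in [5]. The lower bound is proved for plain truncation only. Whether modifying the entries inside the band can lower the exponent is not settled here.
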